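# Exact Fisher Equilibria in Nearly Quadratic Time for Utilities with Few Distinct Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear Fisher markets with $n$ buyers and goods and integer data bounded by $U$, in which the utilities take at most a fixed number of distinct values. We compute exact equilibrium prices and allocations with an expected number of $n^2\,\mathrm{polylog}(nU)$ bit operations. For dense markets this is nearly linear in the size of the input, whereas the published exact algorithms need at least cubic time. The algorithm rests on two results. First, after polylogarithmically many minimum cost flow computations on short numbers, a single balanced flow determines the equilibrium. Second, in any directed graph with $n$ vertices, $K$-bit supplies and positive integer vertex weights at most $W$, a balanced flow can be computed with $(n^2+nK)\,\mathrm{polylog}(nKW)$ expected bit operations. For markets with unrestricted utilities we obtain no improvement.

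## 1. Introduction

In a linear Fisher market, each buyer $i$ has a budget $e_i$, there is one unit of each good $j$, and buyer $i$ has utility $u_{ij}$ for that unit. At prices $p$, the pair $ij$ is an *equality edge* if $j$ maximizes $u_{ij}/p_j$. An *equilibrium* consists of prices and a money flow along equality edges in which every buyer $i$ spends $e_i$ and every good $j$ receives $p_j$.

Let $n$ be the total number of buyers and goods, and $m$ the number of positive utilities. Budgets and positive utilities are integers in $[1,U]$, and $L=\lceil\log_2(nU)\rceil$. We assume that every buyer and every good occurs in a pair with positive utility. Then an equilibrium exists and its prices are unique [1].

Devanur et al. [2] gave the first combinatorial polynomial algorithm. It computes a long sequence of balanced flows. Darwish and Mehlhorn [3] showed that each of them costs only one parametric flow computation [4]. Orlin [5] gave an algorithm with $O(n^4\log n)$ arithmetic operations; see also [6, 7]. The equilibrium solves a convex flow problem [8], so it can now be approximated in almost linear time [9]. However, rounding an approximate solution to the exact one takes $\Theta(nL)$ bits of accuracy, and this route costs at least $mn$. We know of no published subcubic bound for dense markets, even for utilities in $\{0,1,2,3\}$.

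We show that, if the utilities take at most a fixed number of distinct values, the whole sequence of balanced flows can be replaced by one, and the exact equilibrium can be found in expected time $n^2L^{O(1)}$. This covers, for example, buyers who rate goods on a fixed scale. No nondegeneracy is assumed. For utilities of size $O(\log n)$ the bound is $n^{2+o(1)}L^{O(1)}$. Throughout, time means bit operations on a random access machine. Unrestricted utilities and Arrow-Debreu markets remain open.

High accuracy is needed for two reasons, and we treat them separately.

1. Two ways of routing money can have almost the same value. With few utility values, Baker's theory of linear forms in logarithms shows that $L^{O(1)}$ bits separate all such near ties from true ties. This theory was used to compare succinctly represented products in [10].
2. A set of buyers can have almost exactly the money needed for a set of goods. We resolve all these near ties by one balanced flow computation on numbers with $K=O(nL)$ bits.

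For that computation, parametric flow needs $O(nm\log(n^2/m))$ operations on $K$-bit numbers [3, 4, 11]. Even a single maximum flow of this kind takes about $mK$ time by scaling, or $n^{\omega+o(1)}$ arithmetic operations by [12], where $\omega$ is the matrix multiplication exponent. We reduce the problem to maximum flows with short capacities and total size $n^2+nK$, up to logarithmic factors. We contract arcs with large flow, as in [13], and keep vertex labels adapted from the incremental cycle detection algorithm of Bender, Fineman, Gilbert and Tarjan [14]. The new point is that the search for the next cut can be charged to label increases that later contractions are bound to cause.

We use the following result [15, Corollaries 5.1 and 5.2]. In a network with $m$ arcs and integer capacities and costs of absolute value at most $C$, a maximum flow of minimum cost can be found in expected time $m\,\mathrm{polylog}(mC)$. With the deterministic $m^{1+o(1)}\mathrm{polylog}\,C$ algorithm of [16] in its place, our algorithms become deterministic and slower by a factor $n^{o(1)}$.

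Section 2 relates balanced flows to parametric cuts. Section 3 gives the balanced flow algorithm, and Section 4 the market algorithm.

## 2. Balanced Flows and Parametric Cuts

Consider a simple directed graph on a set $V$ of $n$ vertices. Each vertex has an integer *supply* $d_v$ with $|d_v|\le 2^K$ and an integer *weight* $w_v\in[1,W]$. A flow $g$ assigns a nonnegative number to each arc. For a vertex set $S$, let $\mathrm{out}_g(S)$ and $\mathrm{in}_g(S)$ be the flow leaving and entering $S$, and let $\mathrm{net}_g(S)=\mathrm{out}_g(S)-\mathrm{in}_g(S)$. The *level* of $v$ is
$$x_v=\big(d_v-\mathrm{net}_g(v)\big)/w_v .$$

The flow is *balanced* if $x_u\le x_v$ for every arc $(u,v)$, with equality whenever the arc carries flow. These are the optimality conditions for minimizing $\sum_v w_vx_v^2$. Hence balanced flows exist and all have the same levels. This is a weighted form of the notion in [2, 3], with the difference that every vertex has positive weight. The levels are also the weighted isotonic regression of the numbers $d_v/w_v$.

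For the analysis we fix a balanced flow $g^*$, write $x$ for its levels, and abbreviate $\mathrm{in}_{g^*}$ to $\mathrm{in}^*$, and so on. If $S$ is the set of all vertices of one level, then this level equals $d(S)/w(S)$.

A set is *closed* if no arc leaves it. A subset $S\subseteq Q$ is *closed in $Q$* if no arc goes from $S$ to $Q\setminus S$. Put $F_\theta(S)=d(S)-\theta w(S)$. For every set $S$,
$$F_\theta(S)=\sum_{v\in S}w_v(x_v-\theta)+\mathrm{out}^*(S)-\mathrm{in}^*(S).\tag{1}$$
Maximizing $F_\theta$ over closed sets is a minimum cut problem with parameter $\theta$. We need an approximate form of the usual correspondence between cuts and levels.

**Lemma 2.1.** *The set $\{v:x_v>\theta\}$ maximizes $F_\theta$ among closed sets. If a closed set $S$ is within $\delta$ of the maximum, then $\mathrm{in}^*(S)\le\delta$, all levels in $S$ are at least $\theta-\delta$, and all levels outside $S$ are at most $\theta+\delta$.*

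*Proof.* The set $T=\{v:x_v>\theta\}$ is closed and $\mathrm{in}^*(T)=0$. For closed $S$, equation (1) gives
$$F_\theta(T)-F_\theta(S)=\mathrm{in}^*(S)+\sum_{v\in S\triangle T}w_v|x_v-\theta|.$$
All claims follow, since $w_v\ge1$. ∎

## 3. Improved Algorithm for Balanced Flows with Long Numbers

Let $\lambda$ be the $\lceil n/2\rceil$-th smallest of the $n$ levels. We find the sets $V_<$, $V_=$, $V_>$ of vertices whose levels are below, equal to and above $\lambda$, together with the flow on $V_=$. No flow passes between these sets, so we then recurse on $V_<$ and $V_>$. Each has at most $n/2$ vertices.

We determine $\lambda$ one bit at a time. Each bit needs a constant number of cuts, and we want to pay about $n$ for each of them. To this end we arrange the vertices in bands that contain few arcs and sweep through the bands, carrying along any set whose supply cannot yet be absorbed. We will see that a vertex is carried far only if it is about to be removed or to receive a much larger label.

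### 3.1 The Algorithm

Let $N$ be the smallest power of two with $N\ge\max(w(V),128)$, and let $\tau=6\log_2N$.

We maintain a partition of $V$ into *groups*. Two of them, the *bottom* and the *top*, may be empty. The others are *active*. The *group graph* is obtained by contracting the groups and removing loops and parallel arcs. Each of its arcs remembers one original arc.

We also maintain a unit $\delta$, an estimate $c$ of $\lambda$, and a set $H$ of original arcs. Initially $\delta=2^K$, $c=0$, bottom and top are empty, and the active groups are the strongly connected components. The set $H$ consists of $O(n)$ arcs that keep these components strongly connected.

Let $\tilde F_\theta$ be $F_\theta$ with every $d_v$ rounded down to a multiple of $\delta/(4N)$. Thus $|\tilde F_\theta-F_\theta|\le\delta/4$. A set is *admissible* if it is a closed union of groups that contains the top and is disjoint from the bottom.

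The procedure $\mathrm{Up}(\theta)$, described below, returns an admissible set $S$ maximizing $\tilde F_\theta$. It also returns a flow $g$ among the active groups outside $S$, whose support is a forest, such that each of these groups $A$ satisfies
$$\mathrm{net}_g(A)\ge\tilde F_\theta(A).\tag{2}$$
The procedure $\mathrm{Down}(\theta)$ is its mirror image: reverse the arcs, negate the supplies and $\theta$, exchange top and bottom, and complement the answer. It too returns an admissible set maximizing $\tilde F_\theta$.

**Rounds.** We perform $K+\tau$ rounds of the following steps.

1. Halve $\delta$.
2. For $k=7$ and then for $k=3$, run $\mathrm{Up}(c+\delta)$ and $\mathrm{Down}(c-\delta)$ side by side until one of them returns a set $S$. If $|V\setminus S|\ge n/2$, decrease $c$ by $k\delta$. Otherwise increase it by $k\delta$.
3. Call $\mathrm{Down}(c-40\delta)$ and make the complement of its answer the new bottom. Then call $\mathrm{Up}(c+40\delta)$ and make its answer the new top. Let $g$ be the returned flow.
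4. Call an arc *visible* if its flow in $g$ exceeds $N^2\delta$, and *heavy* if it exceeds $N^3\delta$. Consider the graph of active groups with the reverses of the heavy arcs added, and merge each strongly connected component into one group. Add all visible arcs to $H$. For a component of $k\ge2$ groups, also add $O(k)$ arcs that, with the reversed heavy arcs, keep it strongly connected.

After the last round, the active vertices form $V_=$. We compute a flow on the arcs of $H$ inside $V_=$ with net outflow $F_\lambda(v)$ at every $v\in V_=$.

**Labels.** Let $D$ be the smallest power of two greater than $n$. Every group other than the top has an integer label $\ell\in[0,D]$, initially zero. Arcs into the top are ignored here. A *dyadic interval* has the form $[a2^j,(a+1)2^j)\subseteq[0,2D)$ with integers $a,j\ge0$. There are $h=\log_2D+2$ possible lengths. An interval of length one counts as its own lower half.

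Each arc $(A,A')$ of the group graph stores a dyadic interval. The arc is *due* if it is new, or if $\ell(A)$ has left the lower half of the stored interval. As long as some arc $(A,A')$ is due, $\mathrm{Settle}(s,\kappa)$ *inspects* it:

1. If $\ell(A')<\ell(A)$, raise $\ell(A')$ to $\ell(A)$.
2. Store the smallest dyadic interval $I$ of length at least $s$ that contains both labels.
3. If $\ell(A')<D$ and more than $\kappa|I|$ arcs into $A'$ store $I$, raise $\ell(A')$ to the first integer after $I$.

When groups are merged, the new group takes the largest of their labels and all its arcs are new. We call $\mathrm{Settle}(1,1)$ at the start and after each change of the partition. The resulting labels are *permanent*. Down has its own labels on the reversed graph.

**Sweeps.** Let $s\le D$ be a power of two. A *sweep of width $s$* changes labels and stored intervals temporarily, and the changes are undone afterwards. For $b=s,2s,\dots,D,D+s$ it does the following.

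1. Let $Q$ be the set of active groups with label in the *band* $[b-s,b)$. Find an inclusion-minimal $X$ that maximizes $\tilde F_\theta$ among the sets closed in $Q$.
2. *Drop* the groups of $Q\setminus X$, and compute a flow among them that satisfies (2).
3. If $b\le D$, raise the labels in $X$ to $b$ and call $\mathrm{Settle}(s,3h)$.

The sweep returns the union of the top and the last $X$, together with the flows from step 2. Steps 1 and 2 are maximum flow computations. We turn the support of each flow into a forest by cancelling cycles with dynamic trees [17].

The *work* of a sweep is $n$ plus the number of inspections plus the total size of its flow instances. $\mathrm{Up}(\theta)$ tries $s=1,2,4,\dots,D$. It abandons a sweep with $s<D$ once the work exceeds $2C_0h^3ns$, where $C_0$ is the constant in Lemma 3.5.

### 3.2 Complexity and Correctness Analysis

We begin with the labels. Put $\varphi(\ell)=\sum_{j<h}2^j\lfloor\ell/2^j\rfloor\le h\ell$. When a label rises, the total length of the dyadic intervals it leaves is at most the increase of $\varphi$.

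**Lemma 3.1.** *Statements (a) and (b) hold for the permanent labels with $s=\kappa=1$, and within a sweep of width $s$ with $\kappa=3h$.*

*(a) After Settle, labels do not decrease along arcs. If a dyadic interval $J$ with $|J|\ge s$ contains $\ell(A')<D$, then every arc into $A'$ whose tail has its label in $J$ stores a subinterval of $J$. There are at most $2\kappa h|J|$ arcs into $A'$ that store such a subinterval.*

*(b) If $a$ distinct arcs are inspected and the values $\varphi(\ell(A))$ increase by $\Phi$ in total, then there are at most $h(a+2\kappa\Phi)$ inspections.*

*(c) Permanent labels are at most $n$, and maintaining them takes $O(h^2n^2)$ inspections.*

*Proof.* In a sweep, labels are raised only to multiples of $s$. So a raised label always leaves any stored interval of length at most $s$.

(a) Let $(A,A')$ store $I$ and not be due. If the labels were in different halves of $I$ at the last inspection, the midpoint of $I$ still separates them. Otherwise $|I|\le s$ and $\ell(A)$ has not changed. In both cases $\ell(A)\le\ell(A')$, and every dyadic interval of length at least $s$ containing both labels contains $I$.

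While $\ell(A')<D$, at most $\kappa|I|+1\le2\kappa|I|$ arcs into $A'$ store a given $I$, because none is added after $\ell(A')$ has left $I$. The dyadic subintervals of $J$ have total length at most $h|J|$.

(b) Consider a repeated inspection of an arc that stored $I$. If the label of its head is still in $I$ after step 1, the new interval lies in the upper half of $I$. This happens fewer than $h$ times in a row. Otherwise the head has left $I$, and that event accounts for at most $2\kappa|I|$ inspections.

(c) The group graph is acyclic. Indeed, step 4 contracts whole strongly connected components, no arc enters the bottom, and none leaves the top. Let $r(A)$ be the number of vertices in the groups that can reach $A$, including $A$. Merging does not decrease $r$. We claim that $\ell(A)\le r(A)$.

Only step 3 of an inspection needs an argument. There, $A'$ has more than $|I|$ in-neighbors with labels at least $\min I$. Let $A$ be the first of them in a topological order. The others reach $A'$ but not $A$, so $r(A')\ge r(A)+|I|\ge\min I+|I|$.

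Finally, $O(n^2)$ arcs are ever created and $\Phi\le hn^2$. Now apply (b). ∎

**Lemma 3.2.** *A completed sweep returns an admissible set maximizing $\tilde F_\theta$ and a flow satisfying (2). Every component merged in step 4 of a round lies in one dropped set.*

*Proof.* By Lemma 3.1(a) and the closedness of $X$ in $Q$, no arc leads from an undropped active group to a dropped one. Hence Settle never raises a dropped group, and the returned set is admissible.

No set closed in $Q\setminus X$ has positive value, since it could be added to $X$. By the max-flow min-cut theorem, the flow in step 2 exists.

An admissible set meets each dropped set in a set that is closed in it, and hence has value at most zero. It meets the last $X$ in a set that is closed in the last $Q$, and hence has value at most $\tilde F_\theta(X)$. This proves optimality.

Heavy arcs stay within a dropped set, and no arc leads to a set dropped earlier. This proves the last claim. ∎

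**Lemma 3.3.** *Initially and after every round the following hold.*

*(a) $|\lambda-c|\le8\delta$.*

*(b) At most $\delta$ units of $g^*$ leave the bottom, and at most $\delta$ enter the top. Levels in the bottom are at most $\lambda-31\delta$, levels in the top are at least $\lambda+31\delta$, and active levels are within $41\delta$ of $c$.*

*(c) All vertices of an active group $A$ have the same level, and $|\mathrm{net}^*(A)|\le2N^4\delta$.*

*Moreover, every visible arc joins groups of equal level.*

*Proof.* The claims hold initially because $|x_v|\le2^K$.

After step 1 we have $|\lambda-c|\le16\delta$, and the levels in the bottom and top are at distance at least $62\delta$ from $\lambda$. Thus $\{v:x_v>\theta\}$ is admissible whenever $|\theta-\lambda|\le48\delta$. For such $\theta$, Lemma 2.1 applies to the answers of Up and Down.

In step 2, the first outcome therefore implies $\lambda\le c+2\delta$, and the second implies $\lambda\ge c-2\delta$. The bound on $|\lambda-c|$ drops to $9\delta$ and then to $6\delta$. This gives (a). Lemma 2.1 applies to the first call in step 3. The new bottom has levels at most $c-39\delta$, so the lemma also applies to the second call. This gives (b).

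Now let $\theta=c+40\delta$, and let $R$ be the set of active vertices after step 3. Levels in $R$ are within $81\delta$ of $\theta$. If $S$ is a union of groups that is closed in $R$ and $\mathrm{in}^*(S)\le\delta$, then (2) and (1) give
$$\mathrm{in}_g(S)\le-\tilde F_\theta(S)\le81N\delta+\delta+\delta/4\le N^2\delta.\tag{3}$$
This applies to $S=\{v\in R:x_v\ge y\}$ for every $y$, since $g^*$ can enter this set only from the bottom. Hence visible arcs join equal levels, and every merged group has a single level.

Taking $S=R$ in (3) shows that the slacks in (2) sum to at most $N^2\delta$. After step 4, fewer than $n$ arcs between groups carry flow in $g$, and none of them is heavy. So $|\tilde F_\theta(A)|\le N^4\delta$ for every active group $A$, and (1) gives (c). ∎

Consider a round $t\le K$ with unit $\delta$. We call the groups at the end of round $t+\tau$ the *future groups*. The unit at that time is $\delta/N^6$. Let $Y$ be a union of future groups other than the top, and suppose that no arc enters $Y$. Lemma 3.3, applied to round $t+\tau$, gives
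$$\mathrm{out}^*(Y)=\mathrm{net}^*(Y)\le\frac{(1+2N^5)\delta}{N^6}\le\frac\delta4,\qquad x_v\le\lambda+\frac\delta4\quad\text{for }v\in Y.\tag{4}$$

We define three quantities for the period from round $t$ to round $t+\tau$:

- $\mu_t$ is the decrease in the number of active groups.
- $\iota_t$ is the number of inspections made for the permanent labels.
- $\Phi_t$ is the increase of $\sum_v\varphi(\ell(v))$. Here $\ell(v)$ is the permanent label of the group of $v$, and it stays fixed once $v$ enters the top.

Every round lies in at most $\tau+1$ such periods. By Lemma 3.1(c),
$$\sum_t(n\mu_t+\iota_t+\Phi_t)=O(\tau h^2n^2).\tag{5}$$

For a current group $A$, let $\ell'(A)$ be the permanent label of the future group containing it, or $D$ if that group is the top. The next lemma is the heart of the analysis.

**Lemma 3.4.** *In a sweep of round $t\le K$ with $\theta\ge\lambda+\delta$ and $s\ge\mu_t$, we always have $\ell(A)\le\ell'(A)$ for all $A$.*

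*Proof.* This holds when the sweep starts. We check the three ways in which a label can rise.

Step 1 of an inspection preserves the claim, because $\ell'$ does not decrease along arcs.

Suppose step 3 of an inspection raises $A'$ beyond $I$ although $\ell'(A')\in I$. Then $A'$ is not in the future top. It has more than $3h|I|$ in-neighbors $A$ with
$$\min I\le\ell(A)\le\ell'(A)\le\ell'(A').$$
The number of groups decreases by only $\mu_t\le s\le|I|$. So the future group of $A'$ has more than $2h|I|$ in-neighbors with permanent labels in $I$. This contradicts Lemma 3.1(a).

Finally, suppose the sweep raises $X$ to $b\le D$. Let $Y$ be the union of the groups with $\ell'<b$. No arc enters $Y$, so (4) applies. Assume that $S=X\cap Y$ is nonempty. Since $X\setminus Y$ is closed in $Q$, the minimality of $X$ gives $\tilde F_\theta(S)>0$.

Consider an arc from $S$ to a group in $Y$. That group is active. Its label is at least $b-s$, and by induction less than $b$. So it lies in $Q$, hence in $X$, and hence in $S$. Thus every arc that leaves $S$ also leaves $Y$. By (1) and (4),
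$$\tilde F_\theta(S)\le-\frac{3\delta}4+\frac\delta4+\frac\delta4<0,$$
a contradiction. ∎

**Lemma 3.5.** *There is a constant $C_0$ such that every sweep as in Lemma 3.4 has work at most $C_0h^3(ns+\iota_t+\Phi_t)$. Every sweep of width $D$ has work $O(h^3n^2)$.*

*Proof.* At most $\mu_t$ active groups enter the future top. By Lemma 3.4, the sweep increases the values $\varphi(\ell(A))$ by at most $\Phi=\Phi_t+hD\mu_t$ in total.

We count the distinct arcs that the sweep inspects. At most $O(ns)$ of them touch a group that takes part in a merge during the period. Any other inspected arc survives the period. Its tail leaves the lower half of the stored interval in the sweep, so by Lemma 3.4 the permanent label of the tail does so too. Such an arc is therefore counted in $\iota_t$. Lemma 3.1(b) now gives the claimed bound for the inspections.

By Lemma 3.1(a), each occurrence of a group in a set $Q$ with $b\le D$ contributes $O(h^2s)$ arcs. Between two occurrences its label leaves a band, so there are at most $n+\Phi/s$ occurrences. The last $Q$ has at most $\mu_t$ groups. This proves the first bound.

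For $s=D$ there are two flow instances, and Lemma 3.1(b) applies with $a\le n^2$ and $\Phi\le hDn$. ∎

**Lemma 3.6.** *After the last round the active vertices are exactly $V_=$, the final flow exists, and $|H|=O(n\tau)$.*

*Proof.* At the end $\delta=N^{-6}$. Distinct levels differ by at least $N^{-2}$, so Lemma 3.3 gives the first claim. For an active group, $F_\lambda(A)=\mathrm{net}^*(A)$ is a multiple of $1/w(V_=)$ and has absolute value at most $2N^{-2}$. Hence it is zero.

By the max-flow min-cut theorem, the final flow exists if $F_\lambda(S)\le0$ for every $S\subseteq V_=$ with no arc of $H$ from $S$ to $V_=\setminus S$. This is clear if $S$ is a union of final groups.

Otherwise consider the first round that creates a group split by $S$. Such a round exists, since $S$ splits no initial group. In this round a heavy arc enters $S$. No visible arc leaves $S$, as it would belong to $H$ and end in $V_=$. With the values $\delta$ and $\theta=c+40\delta$ of this round, (2) gives
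$$F_\lambda(S)\le\tilde F_\theta(S)+49N\delta<(n-1)N^2\delta-N^3\delta+49N\delta<0 .$$

The arcs added to $H$ for strong connectivity number $O(n)$. The last $\tau$ rounds add at most $n\tau$ visible arcs.

Now take a visible arc of a round $t\le K$, and suppose its ends lie in different future groups. Order the future groups topologically, with the bottom first and the top last, and let $Y$ be the union of the groups before the head of the arc. Let $R$ be the set of active vertices after step 3 of round $t$. The set $R\setminus Y$ is closed in $R$, and by (4) it receives at most $\delta/4$ units of $g^*$. The visible arc enters it, which contradicts (3).

So each visible arc of round $t$ lies inside a future group. These arcs form a forest, so there are at most $\mu_t$ of them, and $\sum_t\mu_t=O(n\tau)$. ∎

**Theorem 3.7.** *In a directed graph with $n$ vertices, integer supplies of absolute value at most $2^K$, and integer weights in $[1,W]$, a balanced flow and its levels can be computed exactly in expected time $(n^2+nK)\,\mathrm{polylog}(nKW)$.*

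*Proof.* Correctness follows from Lemmas 3.2, 3.3 and 3.6. In the time analysis we suppress polylogarithmic factors.

Let $t\le K$ and $\theta\ge\lambda+\delta$. By Lemma 3.5, $\mathrm{Up}(\theta)$ succeeds at the latest when $s\ge\mu_t+(\iota_t+\Phi_t)/n$ or $s=D$. Its total work is therefore $n+n\mu_t+\iota_t+\Phi_t$. The same holds for $\mathrm{Down}(\theta)$ when $\theta\le\lambda-\delta$. Both calls in step 3 satisfy these conditions, and so does at least one call of each pair in step 2. Each of the last $\tau$ rounds has work $n^2$. By (5), the total work is $n^2+nK$, whichever flows the subroutine returns.

Due arcs are found with one priority queue per tail. The arcs inside a band are found from lists indexed by head and stored interval, within the bounds used in Lemma 3.5. By Lemma 3.2, step 4 needs only these arcs. Merging $k$ groups takes time $kn$.

All numbers used in the rounds are short. For each active group we store $w(A)$ and the integer $4N\tilde F_c(A)/\delta$, which has $O(\log N)$ bits by Lemma 3.3. Halving $\delta$ requires one new bit of each supply. Thus a round spends time $n$ on arithmetic, and all its flow instances have $O(\log N)$-bit capacities.

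For the final flow we multiply the demands by $w(V_=)$ and use bit scaling [18] on the arcs of $H$. There are $K+O(\log N)$ phases. Each doubles the flow and then augments it by at most $n$ units, so residual capacities may be truncated to $n$. A residual capacity that has reached $2n$ stays at least $2n$ and need not be tracked further. We record the short increments and add them up once at the end. This takes time $nK$.

The recursion has depth $O(\log n)$, and the subproblems at each depth are disjoint. ∎

## 4. Market Equilibria from a Single Balanced Flow

We return to the market. The *edges* are the pairs $ij$ with $u_{ij}>0$. The *ratio* of a simple cycle $i_1,j_1,\dots,i_k,j_k$ is
$$\prod_{a=1}^k u_{i_aj_a}/u_{i_{a+1}j_a},\qquad i_{k+1}=i_1 .$$
The market is *$\Lambda$-separated* if every ratio $\rho\ne1$ satisfies $|\ln\rho|\ge2^{-\Lambda}$. This property does not depend on the budgets.

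Let $p^*$ be the equilibrium prices. Put $q_j=\ln p_j^*$ for goods and $q_i=\min_j(q_j-\ln u_{ij})$ for buyers. The *slack* of an edge is $q_j-\ln u_{ij}-q_i\ge0$.

We have $1/(nU)\le p_j^*\le nU$. For the lower bound, a buyer adjacent to $j$ spends at least $1/n$ on some good, and that good costs at most $Up_j^*$.

The idea is that, once the prices are known to somewhat more than $\Lambda$ bits, all cycles of nearly tight edges have ratio one. The buyers then agree on the relative values of the goods they might buy. It only remains to distribute this value among them as evenly as possible, relative to their budgets.

### 4.1 The Algorithm

Suppose that $\Lambda$ is given. Let $M=4n^2U$, and let $\varepsilon$ be the largest power of two with
$$\varepsilon\le\min\{2^{-\Lambda}/(4n),\ 1/(8n^3U^2)\}.$$

1. Compute a money flow $\tilde f$ that spends all budgets, uses only edges of slack at most $\varepsilon$, and gives each good an amount $\tilde p_j$ with $|\ln\tilde p_j-q_j|\le\varepsilon$. Let $b(j)$ be a buyer who spends the most on $j$.
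2. Let $E$ be the set of edges with $u_{ij}/\tilde p_j\ge(1-3\varepsilon)\max_k u_{ik}/\tilde p_k$. Compute positive integers $\pi_v$ with $\pi_j=u_{ij}\pi_i$ on a spanning forest of $E$.
3. Direct the edges of $E$ from goods to buyers. Give good $j$ supply $\pi_j$ and weight $1$. Give buyer $i$ supply $0$ and weight $Me_i-|b^{-1}(i)|\ge1$. Compute a balanced flow $g$ with levels $x$.
4. Output the prices $p_j=\pi_j/(Mx_j)$ and the money flow $f_{ij}=(g_{ji}/x_j+[i=b(j)])/M$. Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

### 4.2 Complexity and Correctness Analysis

For step 1 we apply piecewise linear scaling, in the manner of [19], to Shmyrev's convex program [8].

**Lemma 4.1.** *Step 1 takes $O(\log(L/\varepsilon))$ minimum cost flow computations with $O(m)$ arcs and numbers of $O(L+\log(1/\varepsilon))$ bits.*

*Proof.* Suppose we know dyadic numbers $\tilde q_j$ with $|\tilde q_j-q_j|\le8\gamma$, where $\gamma$ is a power of two. Initially we can take $\tilde q=0$ and $\gamma=O(L)$. We show how to halve $\gamma$.

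Let $\zeta=\gamma/(n+1)$. Give buyer $i$ supply $e_i$. Give each edge unbounded capacity and a dyadic cost $c_{ij}$ within $\zeta$ of $-\ln u_{ij}$.

For a good $j$ and $k=-12,\dots,12$, put $y_k=\tilde q_j+k\gamma$. For $k\le11$ choose a dyadic $P_k$ with $y_k\le\ln P_k\le y_k+\gamma/2$, and let $P_{-13}=0$ and $P_{12}=\infty$. Join $j$ to a sink by parallel arcs of cost $y_k$ and capacity $P_k-P_{k-1}$.

Let $\tilde f$ be a minimum cost flow and $\tilde p_j$ the inflow of $j$. By duality there are potentials $\hat q$ with the following properties:

- $\hat q_i\le\hat q_j+c_{ij}$ for every edge, with equality if $\tilde f_{ij}>0$.
- $\hat q_j>y_k$ implies $\tilde p_j\ge P_k$, and $\hat q_j<y_k$ implies $\tilde p_j\le P_{k-1}$.

Put $z_v=\hat q_v-q_v$. Then $z_i\le z_j+\zeta$ on the equality edges of $p^*$, and $z_j\le z_i+\zeta$ on the edges used by $\tilde f$. Also, $z_j>\gamma$ implies $\tilde p_j>p_j^*$, and $z_j<-\gamma$ implies $\tilde p_j<p_j^*$.

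Suppose that $z_j>2\gamma$ for some good. Among the $n+1$ consecutive intervals of length $\zeta$ in $(\gamma,2\gamma]$, some interval $(y,y+\zeta]$ contains no value $z_v$. Let $S=\{v:z_v>y\}$. In equilibrium the buyers in $S$ spend only on goods in $S$. Under $\tilde f$ the goods in $S$ receive money only from buyers in $S$. Hence
$$\tilde p(S)\le e(S)\le p^*(S).$$
This is impossible, since $\tilde p_j>p_j^*$ for every good in $S$. The case $z_j<-2\gamma$ is symmetric.

So $|z_j|\le2\gamma$ for all goods. The grid points on either side of $\hat q_j$ give $|\ln\tilde p_j-\hat q_j|\le\gamma$, and therefore $|\ln\tilde p_j-q_j|\le3\gamma$. Rounding $\ln\tilde p_j$ to within $\gamma$ gives the next estimate.

Every buyer has an equality edge, so $z_i\le2\gamma+\zeta$. An edge used by $\tilde f$ therefore has slack at most $z_i-z_j+\zeta\le6\gamma$. We stop when $6\gamma\le\varepsilon$. ∎

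**Lemma 4.2.** *In a $\Lambda$-separated market, the algorithm outputs an equilibrium.*

*Proof.* The set $E$ contains every edge of slack at most $\varepsilon$. Every edge of $E$ has slack at most $2\varepsilon-\ln(1-3\varepsilon)\le6\varepsilon$.

The logarithm of the ratio of a cycle is an alternating sum of the slacks of its edges. For a cycle in $E$, its absolute value is at most $3n\varepsilon<2^{-\Lambda}$, so the ratio is one. Consequently $\pi_j=u_{ij}\pi_i$ on all of $E$.

Put $x_v=\pi_v\exp(-q_v)/M$. The slack of $ij\in E$ equals $\ln x_i-\ln x_j$. Thus $x_j\le x_i$, with equality exactly on the equality edges.

Let $f^*$ be an equilibrium money flow. Decompose $f^*-\tilde f$ into paths and cycles that agree with it in sign, and add only the paths to $\tilde f$. The result $f^\circ$ is a nonnegative flow on $E$ in which the buyers spend $e$ and the goods receive $p^*$. The sum
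$$\sum_{ij\in E}f_{ij}(\ln x_i-\ln x_j)$$
depends only on these totals, and it vanishes for $f^*$. Hence $f^\circ$ uses only equality edges.

On each edge, $f^\circ$ differs from $\tilde f$ by at most $\|\tilde p-p^*\|_1\le2\varepsilon nU\le1/M$. Since $\tilde f_{b(j)j}\ge\tilde p_j/n\ge2/M$, we get $f^\circ_{b(j)j}\ge1/M$.

It follows that $g^\circ_{ji}=x_j(Mf^\circ_{ij}-[i=b(j)])$ is nonnegative. Under $g^\circ$, good $j$ keeps $\pi_j-x_j(Mp^*_j-1)=x_j$, and buyer $i$ receives $x_i(Me_i-|b^{-1}(i)|)$. So $g^\circ$ is a balanced flow with levels $x$.

Levels are unique, so step 3 finds these $x$, and step 4 outputs $p=p^*$. The same two identities, applied to $g$, show that $f$ spends all budgets and pays all prices. Finally, $f$ uses only edges of $E$ with $x_i=x_j$, and these are equality edges. ∎

To bound $\Lambda$ we use Matveev's form of Baker's theorem [20, Corollary 2.3], specialized to integers. Let $a_1,\dots,a_r\ge2$ be integers, and let $k_1,\dots,k_r$ be integers of absolute value at most $B$. If $\sum_tk_t\ln a_t\ne0$, then
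$$\Big|\sum_tk_t\ln a_t\Big|\ge\exp\Big(-2^{6r+20}(1+\ln B)\prod_t\ln a_t\Big).\tag{6}$$

**Theorem 4.3.** *Given a $\Lambda$-separated linear Fisher market and the number $\Lambda$, an exact equilibrium can be computed in expected time $m(\Lambda+L)^{O(1)}+n^2L^{O(1)}$. In particular, the expected time is*

*(a) $n^2L^{O(r)}$ if the positive utilities take at most $r$ distinct values, for every fixed $r$;*

*(b) $n^{2+o(1)}L^{O(1)}$ if all utilities are $O(\log n)$.*

*Proof.* Lemma 4.2 gives correctness, and Lemma 4.1 bounds the time of step 1. In step 2 we give each root of the forest the product of the utilities on its tree, and then multiply or divide along the edges. This produces integers of $O(nL)$ bits in time $n^2L^{O(1)}$. Theorem 3.7 applies to step 3 with $K=O(nL)$ and $W=MU$. By Lemma 3.6, the computed flow uses $nL^{O(1)}$ arcs, so step 4 stays within the bound with fast integer multiplication.

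For (a), apply (6) to the utility values greater than one, with $B=n$. This gives an explicit $\Lambda=O(L^{r+1})$.

For (b), apply (6) to the primes that divide some utility. There are $r=O(\log n/\log\log n)$ of them, each has logarithm $O(\log\log n)$, and $B=O(n\log\log n)$. Hence
$$\Lambda=\exp\big(O(r\log\log\log n)\big)\cdot\log n=n^{o(1)}.\qquad∎$$
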